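\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\bsym}[1]{\boldsymbol{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title[Mixed Logit Models That Guarantee Equilibrium Prices]{On the Mixed Logit Models That Guarantee Bertrand-Nash Equilibrium Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines which Mixed Logit models guarantee pure-strategy equilibrium prices for multi-product firms with constant unit costs. The guarantee is required for all finite sets of products, all ownership structures, all costs and values, and all decreasing, product-specific utilities of price under which revenues vanish at high prices. Nested Logit with a single level of nests, the outside good being one of its alternatives, provides this guarantee. No other Mixed Logit model does: if the price coefficient is random, or if choice among the products is not single-level Nested Logit, then for any outside good some duopoly has no equilibrium. No assumption is made on the distribution of tastes. The utilities in these duopolies need not be concave. When the price coefficient is fixed and random coefficients multiply characteristics ranging over $\R^d$, a second theorem gives such a duopoly in which all products share one smooth, strictly concave utility of price. This holds for every non-degenerate distribution of the coefficients, so the Logit existence theorem of Morrow \& Skerlos extends to none of these models.
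\end{abstract}

\maketitle

\section{Introduction}

Empirical studies of differentiated product markets usually pair a Mixed Logit model of demand with the hypothesis that multi-product firms set equilibrium prices \cite{Berry95}. Mixing is introduced because the substitution patterns of the Logit model are too rigid, and it is flexible enough to approximate essentially any Random Utility Maximization (RUM) model \cite{McFadden00}. The existence of equilibrium is then generally assumed. This article identifies exactly how much mixing is compatible with an existence theorem that holds for all portfolios and all decreasing utilities of price. The answer is one level of nests and nothing more.

Much is known about sufficient conditions. For single-product firms, Milgrom \& Roberts \cite{Milgrom90} obtain existence from supermodularity, Caplin \& Nalebuff \cite{Caplin91} from concavity properties of the distribution of tastes, and Aksoy-Pierson, Allon \& Federgruen \cite{Aksoy13} from bounds on market shares within each consumer segment. For multi-product firms, Konovalov \& S\'andor \cite{Konovalov10} treat Logit demand with utility linear in price. Morrow \& Skerlos \cite{Morrow10} allow nonlinear utilities subject to a curvature condition weaker than concavity, and name the extension to Generalized Extreme Value (GEV) and Mixed Logit models as a principal open problem. Nocke \& Schutz \cite{Nocke18} prove existence for a broad class of demand systems with the Independence of Irrelevant Alternatives (IIA) property, and Garrido \cite{Garrido24} treats nested demand with firms that own products in several nests. More recently, Nocke \& Schutz \cite{Nocke25} show that IIA pricing games have an ordinal potential, an argument that needs no curvature condition. They also characterize the demand systems whose pricing games admit a ``transformed potential.''

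These results do not locate the boundary of existence. The failure of quasi-concavity, of supermodularity, or of a potential defeats one method of proof and leaves the others open. Multi-product Logit profits are themselves neither quasi-concave nor supermodular \cite{Hanson96,Morrow10}, and yet equilibria exist. A counterexample for one distribution of tastes, in turn, says nothing about the next. Locating the boundary requires a construction that starts from an \emph{arbitrary} distribution and either produces a market without equilibrium or identifies the model. Harks \& Klimm \cite{Harks12} answered a question of this kind for the cost functions of weighted congestion games.

The construction given here rests on the ratio of the cross-derivative of demand for two products to the product of their choice probabilities. When the outside good is negligible, raising all utilities equally leaves this ratio unchanged. Hence, unless it is constant, some division of the market between two firms makes the two products competing uses of one firm's price cuts. A switch from one to the other can then be chosen so that the rival's response makes the firm wish to switch back. Guaranteed existence therefore forces the ratio to be constant for any two products that consumers rank with different systematic tastes. The resulting differential equations have only the Nested Logit solution.

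Section \ref{SEC:Framework} sets out the framework. Section \ref{SEC:Nested} proves existence under Nested Logit with arbitrary ownership and no curvature condition. Section \ref{SEC:Mixed} proves the converse, which is the main result. Section \ref{SEC:Concave} shows that for random coefficient models the failure persists with a single concave utility of price, and thus under the hypotheses on utility made in \cite[Theorem 4.1]{Morrow10}. Normal coefficients with arbitrarily small variance are included. Appendix \ref{APP:Examples} applies the main result to familiar models.

The negative results concern guarantees over a class of utility functions. The utilities constructed bend sharply, much as they do when consumers have finite purchasing power. Nothing is claimed about utility that is linear in price, or about any particular estimated market.

\section{Bertrand Competition Under a Mixed Logit Model}
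\label{SEC:Framework}

This section adapts the framework of \cite{Morrow10} to a heterogeneous population. Bold symbols denote vectors, inequalities between vectors hold componentwise, $\vec{e}_i$ is a coordinate vector, and $D_i$ is a partial derivative.

\subsection{Random Utilities and Demand}

Let $\set{Y}$ be a non-empty set, representing the characteristics over which tastes may differ. A \emph{Mixed Logit model} consists of a random price coefficient $\alpha > 0$, real random variables $\xi(y)$ for $y \in \set{Y}$, and non-random scales $\sigma(y) > 0$. The joint distribution of $(\alpha,\xi)$ is arbitrary. A product $j$ with characteristics $y_j \in \set{Y}$, value $v_j \in \R$, and price $p_j$ has utility
\begin{equation}
\label{EQN:Utility}
U_j = \alpha\, w_j(p_j) + v_j + \xi(y_j) + \sigma(y_j)\set{E}_j .
\end{equation}
An \emph{outside good} is any real random variable $U_0$. The errors $\set{E}_1,\set{E}_2,\dotsc$ are i.i.d.\ standard extreme value variables, independent of $(\alpha,\xi,U_0)$. The choice probability $P_j$ is the probability that $U_j$ is the largest utility; ties have probability zero.

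The outside good is called \emph{ordinary} if $U_0 = \vartheta + \xi(y_0) + \sigma(y_0)\set{E}_0$ for some $\vartheta \in \R$, some $y_0 \in \set{Y}$, and a further independent error $\set{E}_0$. The usual random coefficient model has $\sigma \equiv 1$, $\xi(\vec{y}) = \bsym{\theta}^\top\vec{y}$, and an ordinary outside good with $\vec{y}_0 = \vec{0}$.

\begin{assumption}
\label{ASS:Utility}
Each $w_j : [0,\infty) \to \R$ is continuously differentiable and strictly decreasing. As $p_j \uparrow \infty$, $w_j(p_j) \to -\infty$ and $p_j\,\Prob(U_j > U_0) \to 0$.
\end{assumption}

The last condition says that revenue vanishes at high prices. No restriction is placed on second derivatives.

\subsection{Firms, Profits, and Equilibrium}

Given a model and an outside good, a \emph{market} is a finite list of products with data $(y_j,v_j,w_j)$ satisfying Assumption \ref{ASS:Utility}, unit costs $c_j \geq 0$, and a partition of the products into portfolios $\set{J}_f$. Several products may have the same $y_j$. A \emph{duopoly} is a market with two firms. Firm $f$ chooses $p_j \in [0,\infty]$ for $j \in \set{J}_f$ and earns
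\begin{equation*}
\hat{\pi}_f(\vec{p}) = \sum_{j \in \set{J}_f} (p_j - c_j) P_j(\vec{p}),
\end{equation*}
where a product priced at $\infty$ is never chosen and contributes nothing. Profits are continuous by Assumption \ref{ASS:Utility}, because $P_j \leq \Prob(U_j > U_0)$. An \emph{equilibrium} is a price vector at which every firm's prices globally maximize its profits.

\begin{lemma}
\label{LEM:Interior}
Profit-maximizing prices satisfy $c_j < p_j < \infty$.
\end{lemma}
\begin{proof}
Every finitely priced product has positive demand. If some of a firm's prices are at or below cost, raising all of them above cost makes those products profitable and does not lower demand for the others. If $p_j = \infty$, offer $j$ at a positive markup exceeding all the firm's finite markups. Every consumer who switches to $j$ then yields more than before.
\end{proof}

\subsection{Nested Logit Models}

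\begin{definition}
\label{DEF:Nested}
A Mixed Logit model is a {\bfseries Nested Logit model} if $\alpha$ is almost surely constant and the following holds for some $\kappa > 0$, some $\mu : \set{Y} \to \R$, and some partition of $\set{Y}$ into nests. On nest $n$, $\sigma$ equals a constant $\sigma_n$ with $\lambda_n = \kappa\sigma_n \leq 1$. For every finite list of pairs $(y_j,u_j) \in \set{Y} \times \R$, the probability that $u_j + \xi(y_j) + \sigma(y_j)\set{E}_j$ is largest equals
\begin{equation}
\label{EQN:Nested}
\frac{a_j A_n^{\lambda_n - 1}}{\sum_m A_m^{\lambda_m}},
\quad\text{where}\quad
a_j = e^{(u_j + \mu(y_j))/\sigma_n},
\end{equation}
$n$ is the nest of $y_j$, and $A_m$ is the sum of the $a_k$ in nest $m$.
\end{definition}

This is McFadden's model \cite{McFadden78} with a single level of nests and nest-specific parameters $\lambda_n$. Logit is the case of one nest.

\section{Equilibrium Prices Under Nested Logit Models}
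\label{SEC:Nested}

The positive half of the classification is the following theorem.

\begin{theorem}
\label{THM:Nested}
Suppose that choice among the products and the outside good follows Eqn.~(\ref{EQN:Nested}), with the outside good either alone in its nest or sharing it with products. Then every market has an equilibrium, and every equilibrium satisfies $\vec{c} < \vec{p} < \bsym{\infty}$.
\end{theorem}

The proof uses two known devices: Dinkelbach's linearization \cite{Dinkelbach67}, which separates a Nested Logit objective by nests \cite{Davis14}, and a monotone map on nest-level aggregates, as in \cite{Garrido24}. Without a curvature condition, first-order conditions do not identify best responses. The global comparison (\ref{EQN:Crossing}) below takes their place.

\begin{proof}
By Lemma \ref{LEM:Interior} it suffices to find an equilibrium with each $p_j$ restricted to $[c_j,\infty]$. Fix a firm $f$, and let
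\begin{equation*}
x_n = \sum a_j
\quad\text{and}\quad
r_n = \sum (p_j - c_j) a_j ,
\end{equation*}
where the sums run over its finitely priced products in nest $n$. Let $B_n$ be the sum of the $a_k$ over the other alternatives in that nest, including the outside good if it lies there. Then
\begin{equation*}
\hat{\pi}_f = \frac{\sum_n r_n (x_n + B_n)^{\lambda_n - 1}}{\sum_n (x_n + B_n)^{\lambda_n}} ,
\end{equation*}
with terms having $r_n = 0$ read as zero. Because $\lambda_n \leq 1$, the optimal profit $\pi(\vec{B}) \geq 0$ is non-increasing in $\vec{B}$. The sum over $n$ of
\begin{equation}
\label{EQN:NestObjective}
r_n (x_n + B_n)^{\lambda_n - 1} - \pi(\vec{B}) (x_n + B_n)^{\lambda_n}
\end{equation}
is at most zero, with equality exactly at optimal prices. Prices are therefore optimal if, and only if, they maximize (\ref{EQN:NestObjective}) in each nest separately. The optimal set is compact, so one optimal price vector attains the largest optimal $x_n$ in every nest at once. Denote these largest values by $\bar{x}_{f,n}(\vec{B})$.

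We claim that $\bar{x}_{f,n}$ is non-decreasing in $\vec{B}$. Compare two choices of prices in nest $n$, giving $(x,r)$ and $(x',r')$ with $x > x'$, and set $\rho = (x' + B_n)/(x + B_n) \in [0,1)$. Multiplying (\ref{EQN:NestObjective}) by $(x + B_n)^{1-\lambda_n}$ shows that the first choice is at least as good as the second if, and only if,
\begin{equation}
\label{EQN:Crossing}
r \;\geq\; r' \rho^{\lambda_n - 1} + \pi(\vec{B})\,(x - x')\,\frac{1 - \rho^{\lambda_n}}{1 - \rho} .
\end{equation}
(If $\rho = 0$ then $r' = 0$.) When $\vec{B}$ rises, $\rho$ does not fall and $\pi(\vec{B})$ does not rise. The last fraction is a secant slope of a concave function, and so is non-increasing in $\rho$. Thus (\ref{EQN:Crossing}) is preserved when $\vec{B}$ rises. If we had $\vec{B} \leq \vec{B}'$ and $\bar{x}_{f,n}(\vec{B}) > \bar{x}_{f,n}(\vec{B}')$, the choice attaining $\bar{x}_{f,n}(\vec{B})$ would therefore also be optimal at $\vec{B}'$. This contradicts the definition of $\bar{x}_{f,n}(\vec{B}')$ and proves the claim.

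The feasible arrays $(x_{f,n})$ form a compact rectangle, and each firm's $\vec{B}$ is a non-decreasing function of the array. The functions $\bar{x}_{f,n}$ thus define a non-decreasing map of this rectangle into itself. It has a fixed point by Tarski's theorem \cite{Tarski55}, and optimal prices attaining that fixed point are an equilibrium.
\end{proof}

\section{Equilibrium Prices Under Mixed Logit Models}
\label{SEC:Mixed}

This section establishes the main result.

\begin{theorem}
\label{THM:Main}
For any Mixed Logit model, the following are equivalent.
\begin{itemize}
\item[(i)] For some outside good, every duopoly has an equilibrium.
\item[(ii)] For every ordinary outside good, every market has an equilibrium.
\item[(iii)] The model is a Nested Logit model.
\end{itemize}
If (iii) fails, then for every outside good there is a duopoly without equilibrium in which each $w_j$ is smooth, $Dw_j < 0$, and $(Dw_j)(p) \to -\infty$ as $p \uparrow \infty$.
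\end{theorem}

Theorem \ref{THM:Nested} shows that (iii) implies (ii), and (ii) clearly implies (i). It remains to prove the last sentence. Section \ref{SUBSEC:Menus} reduces the problem to games with finite menus and no outside good, and Section \ref{SUBSEC:Alpha} disposes of random price coefficients. Sections \ref{SUBSEC:Derivatives} and \ref{SUBSEC:Cycles} derive differential equations whose violation yields a game without equilibrium. Section \ref{SUBSEC:Rigidity} solves them.

\subsection{Reduction to Finite Menus}
\label{SUBSEC:Menus}

\begin{definition}
A {\bfseries menu game} has two firms, each with at least one product, and no outside good. Product $j$ has characteristics $y_j$, a value $v_j$, and a finite menu of {\bfseries items} $(m_{j,i},w_{j,i}) \in (0,\infty) \times \R$, with $m_{j,i}$ strictly increasing and $w_{j,i}$ strictly decreasing in $i$. Its owner chooses an {\bfseries offer}: a pair $(m_j,w_j) \in [0,\infty) \times [-\infty,\infty)$ that is componentwise no larger than some item. Utilities follow Eqn.~(\ref{EQN:Utility}) with the number $w_j$ in place of $w_j(p_j)$, and firm $f$ earns $\sum_{j \in \set{J}_f} m_j P_j$. A product is {\bfseries present} if $w_j > -\infty$; otherwise $P_j = 0$.
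\end{definition}

Offers below the items must be allowed, because a firm facing a steep continuous utility can always lower a product's appeal at almost the same markup. Two elementary facts will be used.
\begin{itemize}
\item[(P1)] If the $w_j$ converge in $[-\infty,\infty)$ and some limit is finite, then the choice probabilities converge to those of the limit. This remains true with an outside good whose utility tends to $-\infty$.
\item[(P2)] If its rival has a product present, a firm's total choice probability is strictly increasing in each of its own $w_j$.
\end{itemize}
The first holds because ties have probability zero, and the second because the errors are independent and have full support.

\begin{lemma}
\label{LEM:Transfer}
Suppose some menu game has no equilibrium. Then for every outside good there is a duopoly without equilibrium whose utilities have the properties listed in Theorem \ref{THM:Main}. If every menu consists of a single item with $w_{j,1} = 0$, all products can be given the same strictly concave utility of price.
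\end{lemma}
\begin{proof}
Let $\bar{m}_j$ be the largest markup on the menu of $j$. For each large $n$, form a duopoly with values $v_j + n$ and utilities $w_j^n$, written as functions of the markup $m = p_j - c_j$, such that
\begin{itemize}
\item[(a)] $w_j^n(m_{j,i}) = w_{j,i}$ for every item;
\item[(b)] $w_j^n(0) \leq w_{j,1} + 1/n$, and $w_j^n(m_{j,i} + 1/n) \leq w_{j,i+1} + 1/n$ for consecutive items;
\item[(c)] for $m \geq \bar{m}_j + 1/n$, $w_j^n(m) \leq -n$ and $m\,\Prob(U_j > U_0) \leq 1/(n+m)$.
\end{itemize}
Since $\Prob(U_j > U_0) \to 0$ as $w_j \to -\infty$, condition (c) holds whenever $w_j^n$ lies below a certain finite, non-increasing function on $[\bar{m}_j + 1/n,\infty)$. With zero costs, smooth functions with the required properties can therefore be chosen, and they satisfy Assumption \ref{ASS:Utility}.

In the single-item case, set instead $\varsigma = \max_j \bar{m}_j$ and $c_j = \varsigma - \bar{m}_j$, and give every product the utility of price
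\begin{equation*}
p \mapsto \frac{1 - e^{p - \varsigma}}{n} - \chi_n(p).
\end{equation*}
Here $\chi_n$ is smooth, convex, non-decreasing, zero on $[0,\varsigma]$, and large enough on $[\varsigma + 1/n,\infty)$ for (c) to hold. This utility is strictly concave and satisfies (a) and (b).

Suppose each of these duopolies has an equilibrium, with markups $m_j^n$. These are positive and finite by Lemma \ref{LEM:Interior}. Along a subsequence, the pairs
\begin{equation*}
\big( \min\{m_j^n,\bar{m}_j\},\; w_j^n(m_j^n) \big)
\end{equation*}
converge in $[0,\infty) \times [-\infty,\infty)$. By (b) and (c) the limits are offers, and truncating the markup changes the profit on each product by at most $1/n$. By (a), every offer $(m,w)$ can be imitated in the $n$th duopoly: some markup no smaller than $m$, possibly infinite, has $w_j^n = w$. Subtracting $n$ from all utilities, we may regard the values as fixed and the outside good as having utility $U_0 - n$.

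Some product is present in the limit. Otherwise each firm could earn a profit tending to the largest markup on its menus, by imitating that item alone. Its equilibrium profit is at most that markup times its total choice probability, plus $o(1)$. Both firms' total choice probabilities would then tend to one, which is impossible.

By (P1), equilibrium profits now converge to the profits of the limiting offers. By (P1) and imitation, these are no smaller than the profits from any deviation that leaves one of the firm's products present. The remaining deviations earn zero. The limit is thus an equilibrium of the menu game, a contradiction.
\end{proof}

\subsection{Random Price Coefficients}
\label{SUBSEC:Alpha}

\begin{lemma}
\label{LEM:Alpha}
If $\alpha$ is not almost surely constant, some menu game between two single-product firms has no equilibrium.
\end{lemma}
\begin{proof}
Give both products the same characteristics, with scale $\sigma$, and let $v = v_1 - v_2$. When $w_2 - w_1 = k$, product 1 is chosen with probability
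\begin{equation*}
F_k = \Expect\Big[ \big( 1 + e^{(k\alpha - v)/\sigma} \big)^{-1} \Big], \qquad k = 1,2,3.
\end{equation*}
As $v \to -\infty$, $e^{-v/\sigma}F_k \to \Expect[e^{-k\alpha/\sigma}]$. By the strict Cauchy-Schwarz inequality we may fix $v$ so that $F_1F_3 > F_2^2$. Then $F_1 + F_3 > 2F_2$, and hence $(1-F_1)(1-F_3) < (1-F_2)^2$. Choose $r_1$ and $r_2$ with
\begin{equation*}
1 < \frac{F_2}{F_3} < r_1 < \frac{F_1}{F_2}
\quad\text{and}\quad
1 < \frac{1-F_3}{1-F_2} < r_2 < \frac{1-F_2}{1-F_1}.
\end{equation*}
Give product 1 the items $(1,-1)$ and $(r_1,-2)$, and product 2 the items $(1,1)$ and $(r_2,0)$. In equilibrium both products are present, since positive profits are available, and so by (P2) both offers are items. Firm 1 strictly prefers its low markup against the rival's high markup, and its high markup against the rival's low one. Firm 2 strictly prefers low against low and high against high. There is no equilibrium.
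\end{proof}

From now on $\alpha$ is constant, and we rescale the $w_j$ so that $\alpha = 1$.

\subsection{Choice Probabilities and Their Derivatives}
\label{SUBSEC:Derivatives}

Call $y,y' \in \set{Y}$ \emph{equivalent} if $\sigma(y) = \sigma(y')$ and $\xi(y) - \xi(y')$ is almost surely constant. Fix $K \geq 2$ pairwise inequivalent characteristics. We call them \emph{classes}, label them $1,\dotsc,K$, and write $\xi_i$ and $\sigma_i$ accordingly.

A product $j$ in class $i$ has \emph{attraction} $a_j = e^{(w_j + v_j)/\sigma_i}$. Let $\vec{A} \in (0,\infty)^K$ list the total attraction in each class. Conditional on $\xi$, $\Prob(U_j \leq u) = e^{-a_jW_i}$ with $W_i = e^{(\xi_i - u)/\sigma_i}$. With no outside good, integration over the largest utility gives
\begin{equation}
\label{EQN:g}
P_j = \frac{a_j}{\sigma_i}\, g_i(\vec{A}),
\quad\text{where}\quad
g_i(\vec{A}) = \Expect \int_{\R} W_i\, e^{-\vec{A}^\top\vec{W}}\, du .
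\end{equation}
In particular each $g_i$ is finite, and
\begin{equation}
\label{EQN:AddUp}
\sum_i A_i\, g_i(\vec{A})/\sigma_i = 1 .
\end{equation}
As a Laplace transform that is finite on $(0,\infty)^K$, $g_i$ is smooth there and may be differentiated under the integral. Thus $g_{ik} = D_kg_i$ is negative and symmetric in $i$ and $k$. Define the \emph{substitution ratios}
\begin{equation*}
\kappa_{ik} = -\frac{g_{ik}}{g_i\,g_k} > 0 .
\end{equation*}
For distinct products $j$ and $j'$ in classes $i$ and $k$, the derivative of $P_j$ with respect to $v_{j'}$ is $-\kappa_{ik}P_jP_{j'}$. For a fixed vector $\vec{R}$ write $D_{\vec{R}} = \sum_l R_lD_l$.

\begin{lemma}
\label{LEM:Basic}
(i) Let $\vec{A}^r$ have components $e^{r/\sigma_i}A_i$. Then $g_i(\vec{A}^r) = e^{-r/\sigma_i}g_i(\vec{A})$. With $N_i = A_i/\sigma_i$, the following hold at $\vec{A}$:
\begin{equation*}
D_{\vec{N}}\,g_i = -\frac{g_i}{\sigma_i},
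\qquad
D_{\vec{N}}\,g_{ik} = -\Big( \frac{1}{\sigma_i} + \frac{1}{\sigma_k} \Big) g_{ik},
\qquad
D_{\vec{N}}\,\kappa_{ik} = 0 .
\end{equation*}
(ii) For any $t$ and any $i \neq k$, the Hessian of $\log g_t$ with respect to $(A_i,A_k)$ is positive definite.
\end{lemma}
\begin{proof}
(i): Shift $u$ by $r$ in Eqn.~(\ref{EQN:g}) and in the corresponding integral for $g_{ik}$, then differentiate at $r = 0$.

(ii): This Hessian is the covariance matrix of $(W_i,W_k)$ under the probability measure proportional to $W_t e^{-\vec{A}^\top\vec{W}}\,d\Prob\,du$. If it were singular, a non-trivial linear combination of $W_i$ and $W_k$ would equal a constant almost everywhere. For almost every consumer this would be an identity in $u$, and letting $u \to \infty$ shows that the constant is zero. Then $W_i/W_k$ would be constant, making classes $i$ and $k$ equivalent.
\end{proof}

\subsection{Cycles of Best Responses}
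\label{SUBSEC:Cycles}

Fix $\vec{A}$, a class $t$, and a decomposition $\vec{N} = \vec{R} + \vec{R}'$ with $\vec{R},\vec{R}' > \vec{0}$. The decomposition will describe how the market is divided between the firms. Evaluating all functions at $\vec{A}$, set
\begin{equation*}
\tau_i = -\frac{D_{\vec{R}}\,g_i}{g_i}
\quad\text{and}\quad
\tau_i' = -\frac{D_{\vec{R}'}\,g_i}{g_i} .
\end{equation*}
These are positive, and $\tau_i + \tau_i' = 1/\sigma_i$ by Lemma \ref{LEM:Basic}. Also set
\begin{equation}
\label{EQN:Coefficients}
\begin{aligned}
M_{ik} &= D_{\vec{R}}\,g_{ik} + (\tau_i + \tau_k)g_{ik} &&= -g_i\,g_k\,D_{\vec{R}}\,\kappa_{ik}, \\
\beta_i &= D_{\vec{R}}\,g_{it} + \tau_i\,g_{it} &&= g_i\,D_{\vec{R}}D_t \log g_i, \\
\gamma_i &= D_{\vec{R}'}\,g_{it} + \tau_t'\,g_{it} &&= g_t\,D_{\vec{R}'}D_i \log g_t .
\end{aligned}
\end{equation}
As the next proof shows, $M_{ik}$ measures the interaction between two expansions by firm 1. The number $\beta_i$ is the effect of firm 2's expansion in class $t$ on firm 1's incentive to expand in class $i$, and $\gamma_i$ is the effect in the other direction.

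\begin{lemma}
\label{LEM:Cycle}
Let $\set{I}$ be a set of classes, let $x_i > 0$ for $i \in \set{I}$, and let $\set{V} = \prod_{i \in \set{I}} \{0,x_i\}$. Let $q$ be a polynomial of degree at most two on $\R^{\set{I}}$ with $q(\vec{0}) = 0$ and Hessian $(M_{ik})_{i,k \in \set{I}}$. Suppose that $q$ has exactly two maximizers $\vec{s}^0,\vec{s}^1$ on $\set{V}$, and that $\bsym{\Delta} = \vec{s}^1 - \vec{s}^0$ satisfies
\begin{equation*}
(\bsym{\beta}^\top\bsym{\Delta})(\bsym{\gamma}^\top\bsym{\Delta}) < 0 .
\end{equation*}
Then some menu game has no equilibrium. If also $M_{ii} > 0$ for all $i \in \set{I}$, each menu can be taken to be a single item with $w_{j,1} = 0$.
\end{lemma}
\begin{proof}
Vectors in $\R^{\set{I}}$ are extended by zeros to $\R^K$. We describe items by their markup $m$ and attraction $a$. A single item can be given any attraction, with $w_{j,1} = 0$, through the choice of $v_j$. Call $ma/\sigma_i$ the \emph{weight} of an offer in class $i$. By Eqn.~(\ref{EQN:g}), the profit on a product is its weight times $g_i$.

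\emph{Step 1: the game.} The constants $h > 0$, $\nu_i$, and $\nu'$ are fixed in Step 3, after which $\varepsilon > 0$ is taken small. In every class $l$ each firm has a \emph{base product} with an item of markup $1$. Its attraction is $\sigma_lR_l$ for firm 1 and $\sigma_lR_l'$ for firm 2, so the two sum to $A_l$. Firm 2 has one \emph{extra product}, in class $t$, with attraction $\varepsilon h$ and markup $\sigma_t(\tau_t' + \varepsilon\nu')$. For firm 1 there are two versions.
\begin{itemize}
\item In general, its base product in each class $i \in \set{I}$ has a second item, with attraction $\sigma_iR_i + \varepsilon x_i$ and weight $R_i + \varepsilon x_i(\tau_i + \varepsilon\nu_i)$.
\item If $M_{ii} > 0$ for all $i \in \set{I}$, it has instead an extra product in each class $i \in \set{I}$, with attraction $\varepsilon x_i$ and markup $\sigma_i(\tau_i + \varepsilon\nu_i)$.
\end{itemize}
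Because $\sigma_i\tau_i$ and $\sigma_t\tau_t'$ lie in $(0,1)$, all the added items have markups in $(0,1)$ for small $\varepsilon$. The menus are therefore valid.

\emph{Step 2: for small $\varepsilon$, every base product is offered at an item in every equilibrium.} Take any sequence of equilibria with $\varepsilon \to 0$, and pass to a subsequence along which all attractions converge. A firm's profit is at most its total choice probability. The firm can also secure the total choice probability that results from offering only its base products, at their items of markup $1$. If all attractions tended to zero, both firms could thus secure profits tending to one, which is impossible. So (P1) applies, and in the limit each firm's total choice probability is at least what this deviation would give it. Hence both firms have products present in the limit. By (P2), every base product has its full attraction in the limit.

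Total attractions therefore tend to $\vec{A}$, and firm 1's total weight in class $l$ is at most $R_l + o(1)$. Suppose its base offer in class $i$ lies below an item without equaling it. First raise the markup to that of the item, which is $1 - o(1)$, and then raise the attraction to that of the item. A rise in the markup strictly increases profit. During the second change, since $g_{il} < 0$, the derivative of profit with respect to the attraction is at least
\begin{equation*}
\frac{g_i}{\sigma_i} + D_{\vec{R}}\,g_i - o(1) = \tau_i'\,g_i - o(1) > 0 .
\end{equation*}
So the offer was not optimal. The same argument applies to firm 2.

\emph{Step 3: the limiting game.} In equilibrium an extra product that is present carries its full markup. By Step 2, any equilibrium for small $\varepsilon$ is thus an equilibrium of the following restricted game. Firm 1 chooses $\vec{s} \in \set{S}$, where $\set{S} = \set{V}$ in the first version and $\set{S} = \prod_{i \in \set{I}}[0,x_i]$ in the second. Firm 2 chooses $b \in [0,1]$. With $\tilde{\vec{A}} = \vec{A} + \varepsilon(\vec{s} + hb\,\vec{e}_t)$, profits are
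\begin{align*}
\Pi_1(\vec{s},b) &= \sum_l R_l\,g_l(\tilde{\vec{A}}) + \varepsilon\sum_{i \in \set{I}} s_i(\tau_i + \varepsilon\nu_i)\,g_i(\tilde{\vec{A}}), \\
\Pi_2(\vec{s},b) &= \sum_l R_l'\,g_l(\tilde{\vec{A}}) + \varepsilon hb\,(\tau_t' + \varepsilon\nu')\,g_t(\tilde{\vec{A}}).
\end{align*}
Define $\nu_i$ and $\nu'$ by
\begin{equation*}
\nu_i\,g_i = (D_iq)(\vec{0}) - \tfrac{1}{2}h\beta_i
\quad\text{and}\quad
\nu'g_t = -\tfrac{1}{2}\bsym{\gamma}^\top(\vec{s}^0 + \vec{s}^1),
\end{equation*}
and let $M' = D_{\vec{R}'}\,g_{tt} + 2\tau_t'\,g_{tt}$. Now expand in $\varepsilon$, using the symmetry of the derivatives of the $g_i$. The first-order terms in the following differences cancel by the definitions of $\tau_i$ and $\tau_t'$, leaving
\begin{align*}
\frac{\Pi_1(\vec{s},b) - \Pi_1(\vec{0},b)}{\varepsilon^2}
&= q(\vec{s}) + h\big( b - \tfrac{1}{2} \big)\bsym{\beta}^\top\vec{s} + O(\varepsilon), \\
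\frac{\Pi_2(\vec{s},b) - \Pi_2(\vec{s},0)}{\varepsilon^2h}
&= b\,\bsym{\gamma}^\top\Big( \vec{s} - \frac{\vec{s}^0 + \vec{s}^1}{2} \Big) + \tfrac{1}{2}hM'b^2 + O(\varepsilon),
\end{align*}
uniformly on the compact set $\set{S} \times [0,1]$. If equilibria existed for a sequence $\varepsilon \to 0$, the game with these limiting payoffs would have one as well.

In the limiting game all best responses of firm 1 lie in $\set{V}$. In the second version this is because its payoff is strictly convex in each $s_i$. Fix $h$ so small that they lie in $\{\vec{s}^0,\vec{s}^1\}$ for every $b$, and that $h\abs{M'} < \abs{\bsym{\gamma}^\top\bsym{\Delta}}/2$. Relabeling if necessary, let $\bsym{\beta}^\top\bsym{\Delta} > 0 > \bsym{\gamma}^\top\bsym{\Delta}$. Then the only best response to $\vec{s}^1$ is $b = 0$, to which the only best response is $\vec{s}^0$. The only best response to $\vec{s}^0$ is $b = 1$, to which the only best response is $\vec{s}^1$. The limiting game has no equilibrium, and so neither does the menu game for small $\varepsilon$.
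\end{proof}

The hypotheses of this lemma can be met as soon as one substitution ratio between distinct classes varies.

\begin{lemma}
\label{LEM:Ratio}
Let $i \neq k$. (i) If $\nabla\kappa_{ik} \neq \vec{0}$ at some $\vec{A}$, then some menu game has no equilibrium. (ii) If $\nabla\kappa_{ii}$, $\nabla\kappa_{ik}$, and $\nabla\kappa_{kk}$ are linearly independent at some $\vec{A}$, then each menu can be taken to be a single item with $w_{j,1} = 0$.
\end{lemma}
\begin{proof}
Take $\set{I} = \{i,k\}$ and $t = i$. By Eqn.~(\ref{EQN:Coefficients}), $(\beta_i,\beta_k)$ is a linear function $\bsym{\beta}(\vec{R})$ of $\vec{R}$, and $(\gamma_i,\gamma_k)$ is a linear function $\bsym{\gamma}(\vec{R}')$ of $\vec{R}'$. Lemma \ref{LEM:Basic} (i) gives
\begin{equation*}
\beta_l(\vec{N}) = -g_{lt}/\sigma_t > 0
\quad\text{and}\quad
\gamma_l(\vec{N}) = -g_{lt}/\sigma_l > 0 ,
\end{equation*}
while Lemma \ref{LEM:Basic} (ii) shows that $\bsym{\gamma}$ maps $\R^K$ onto $\R^2$. The polynomial
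\begin{equation*}
\delta(\vec{R}) = \det\big[ \bsym{\beta}(\vec{R}),\,\bsym{\gamma}(\vec{N} - \vec{R}) \big]
= \det\big[ \bsym{\beta}(\vec{R}),\,\bsym{\gamma}(\vec{N}) \big] - \det\big[ \bsym{\beta}(\vec{R}),\,\bsym{\gamma}(\vec{R}) \big]
\end{equation*}
is not identically zero. For if it were, its linear and quadratic parts would both vanish. Since $\bsym{\beta}(\vec{R}) \neq \vec{0}$ near $\vec{N}$, $\bsym{\gamma}(\vec{R})$ would then be parallel to $\bsym{\gamma}(\vec{N})$ on an open set, and $\bsym{\gamma}$ would not be onto.

Let $\set{C}$ be the set of $\vec{z} \in \R^K$ with $D_{\vec{z}}\kappa_{ik} > 0$; in case (ii) require also $D_{\vec{z}}\kappa_{ii} < 0$ and $D_{\vec{z}}\kappa_{kk} < 0$. This is a non-empty open cone. We may therefore choose a small $\vec{z} \in \set{C}$ such that, with $\vec{R} = \vec{N}/2 + \vec{z}$ and $\vec{R}' = \vec{N}/2 - \vec{z}$,
\begin{equation*}
\vec{R},\,\vec{R}' > \vec{0},
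\qquad
\bsym{\beta}(\vec{R}),\,\bsym{\gamma}(\vec{R}') > \vec{0},
\qquad
\delta(\vec{R}) \neq 0 .
\end{equation*}
Because $D_{\vec{N}}$ annihilates the substitution ratios, $M_{ik} < 0$, and in case (ii) also $M_{ii},M_{kk} > 0$.

Choose $x_i,x_k > 0$ with $x_i/x_k$ strictly between the distinct positive numbers $\beta_k/\beta_i$ and $\gamma_k/\gamma_i$. Let $\vec{s}^1 = (x_i,0)$ and $\vec{s}^0 = (0,x_k)$. Then $\bsym{\beta}^\top\bsym{\Delta}$ and $\bsym{\gamma}^\top\bsym{\Delta}$ have opposite signs. Choose the linear part of $q$ so that
\begin{equation*}
q(\vec{s}^0) = q(\vec{s}^1) = -\tfrac{1}{2}M_{ik}x_ix_k > 0 .
\end{equation*}
Then $q(x_i,x_k) = q(\vec{0}) = 0$, and Lemma \ref{LEM:Cycle} applies.
\end{proof}

\subsection{Constant Substitution Ratios}
\label{SUBSEC:Rigidity}

\begin{lemma}
\label{LEM:Rigidity}
Suppose $\kappa_{ik}$ is constant on $(0,\infty)^K$ for all $i \neq k$. Then there are $\kappa > 0$ and $C_1,\dotsc,C_K > 0$ such that $\lambda_i = \kappa\sigma_i \leq 1$ and class $i$ is chosen with probability
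\begin{equation}
\label{EQN:ClassShare}
\frac{A_i\,g_i(\vec{A})}{\sigma_i} = \frac{C_iA_i^{\lambda_i}}{\sum_k C_kA_k^{\lambda_k}} .
\end{equation}
\end{lemma}
\begin{proof}
For distinct $i,k,l$, differentiating $g_{ik} = -\kappa_{ik}g_ig_k$ gives
\begin{equation*}
D_l\,g_{ik} = \kappa_{ik}(\kappa_{il} + \kappa_{kl})\,g_i\,g_k\,g_l .
\end{equation*}
The left side is symmetric in $k$ and $l$, so $\kappa_{ik} = \kappa_{il}$. All the ratios between distinct classes thus equal one number $\kappa$. When $K = 2$ this is automatic.

Since $g_{ik} = g_{ki}$, there is a function $G$ on $(0,\infty)^K$ with $D_iG = g_i$. For $k \neq i$,
\begin{equation*}
D_k\big( e^{\kappa G}g_i \big) = e^{\kappa G}( \kappa g_ig_k + g_{ik} ) = 0 ,
\end{equation*}
so $\phi_i = e^{\kappa G}A_ig_i/\sigma_i$ depends on $A_i$ alone. Eqn.~(\ref{EQN:AddUp}) gives $G(\vec{A}^r) = G(\vec{A}) + r$, and $A_ig_i$ is unchanged when $\vec{A}$ is replaced by $\vec{A}^r$. Hence $\phi_i(e^{r/\sigma_i}A_i) = e^{\kappa r}\phi_i(A_i)$; that is, $\phi_i = C_iA_i^{\lambda_i}$. Summing over $i$ gives $e^{\kappa G} = \sum_k C_kA_k^{\lambda_k}$, and Eqn.~(\ref{EQN:ClassShare}) follows. Finally, $\lambda_i > 1$ would force $g_i \to 0$ as $A_i \downarrow 0$, whereas $g_i$ is positive and decreasing in $A_i$.
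\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
By Lemma \ref{LEM:Transfer}, it suffices to show that a model in which every menu game has an equilibrium is a Nested Logit model. By Lemma \ref{LEM:Alpha}, $\alpha$ is constant. Take the equivalence classes of $\set{Y}$ as nests, and choose a representative $y^n$ of each nest $n$. If there is only one nest the model is Logit, and Definition \ref{DEF:Nested} holds with $\kappa = 1/\sigma$.

Otherwise, Lemmas \ref{LEM:Ratio} and \ref{LEM:Rigidity} give Eqn.~(\ref{EQN:ClassShare}) for every finite set of at least two representatives. By (P1), letting some $A_l \downarrow 0$ yields the choice probabilities for the remaining ones. The choice probabilities for any two representatives determine $\kappa$ and the ratio of their constants. Hence one $\kappa$ and one family $(C_n)$ serve for all finite sets. For $y$ in nest $n$, let $\mu(y)$ be the almost sure value of $\xi(y) - \xi(y^n) + \kappa^{-1}\log C_n$. Eqns.~(\ref{EQN:g}) and (\ref{EQN:ClassShare}) then give Eqn.~(\ref{EQN:Nested}).
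\end{proof}

\section{Concave Utilities}
\label{SEC:Concave}

Menus with two items produce utilities that are not concave, so one might hope that a curvature condition restores existence. For random coefficient models it does not.

\begin{theorem}
\label{THM:Concave}
Let $\set{Y} \subset \R^d$, $\alpha = 1$, $\sigma \equiv 1$, and $\xi(\vec{y}) = \bsym{\theta}^\top\vec{y}$ for a random vector $\bsym{\theta}$. Suppose that, for some $\vec{y}^*,\vec{y}' \in \R^d$, either
\begin{itemize}
\item[(a)] $\vec{y}^* + \ell\vec{y}' \in \set{Y}$ for all $\ell \in [0,1]$, and the support of $\bsym{\theta}^\top\vec{y}'$ has at least seven points; or
\item[(b)] $\vec{y}^* + \ell\vec{y}' \in \set{Y}$ for all $\ell \in \R$, and $\bsym{\theta}^\top\vec{y}'$ is not almost surely constant.
\end{itemize}
Then for every outside good there is a duopoly without equilibrium in which all products share one smooth, strictly decreasing, strictly concave utility of price.
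\end{theorem}

Such a utility eventually decreases sufficiently quickly and has sub-quadratic second derivatives in the sense of \cite{Morrow10}. When $\set{Y} = \R^d$, the conclusion of \cite[Theorem 4.1]{Morrow10} therefore holds for a random coefficient model only if $\bsym{\theta}$ is degenerate. Part (a) shows that for a continuous distribution the failure occurs even if both the variance of tastes and the range of characteristics are arbitrarily small.

Write $T = \bsym{\theta}^\top\vec{y}'$, and label the class $\vec{y}^* + \ell\vec{y}'$ by the number $\ell$. Distinct labels give inequivalent classes. Evaluating the integral in Eqn.~(\ref{EQN:g}) gives
\begin{equation*}
g_i = \Expect[Q_i],
\quad\text{where}\quad
Q_i = \frac{e^{iT}}{\sum_k A_ke^{kT}}
\quad\text{and}\quad
D_kQ_i = -Q_iQ_k .
\end{equation*}
Here $i$ and $k$ are real labels. Consequently
\begin{equation}
\label{EQN:Psi}
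D_\ell\log\kappa_{ik} = \Expect[Q_\ell\Psi_{ik}],
\quad\text{where}\quad
\Psi_{ik} = \frac{Q_i}{\Expect[Q_i]} + \frac{Q_k}{\Expect[Q_k]} - \frac{2Q_iQ_k}{\Expect[Q_iQ_k]} .
\end{equation}

\subsection{Characteristics in a Segment}

\begin{proof}[Proof of Theorem \ref{THM:Concave} under (a)]
Let $i = 1/4$ and $k = 1/3$. Consider first the expectations in Eqn.~(\ref{EQN:Psi}) when $A_0 = A_1 = 1$ and all other attractions are zero. Then $Q_\ell = e^{\ell T}/(1 + e^T) \leq 1$ for $\ell \in [0,1]$. We claim that the vectors
\begin{equation*}
\big( \Expect[Q_\ell\Psi_{ii}],\; \Expect[Q_\ell\Psi_{ik}],\; \Expect[Q_\ell\Psi_{kk}] \big), \qquad \ell \in (0,1),
\end{equation*}
span $\R^3$.

If not, some non-trivial combination $\Psi$ of $\Psi_{ii},\Psi_{ik},\Psi_{kk}$ satisfies
\begin{equation*}
\Expect\left[ \frac{e^{\ell T}\,\Psi}{1 + e^T} \right] = 0
\quad\text{for all } \ell \in (0,1).
\end{equation*}
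Since $\Psi$ is a bounded continuous function of $T$, uniqueness of the two-sided Laplace transform implies that it vanishes on the support of $T$. But $(1 + e^T)^2\Psi$ is a linear combination of the functions $e^{rT}$ with
\begin{equation*}
r \in \{ i,\; k,\; 1+i,\; 1+k,\; 2i,\; i+k,\; 2k \} .
\end{equation*}
These seven exponents are distinct, and the coefficients of the last three are not all zero. By Rolle's theorem such a function has at most six real zeros, a contradiction.

Choose three values of $\ell$ that give independent vectors, and take as classes these values together with $0$, $1$, $i$, and $k$. Keep $A_0 = A_1 = 1$ and give the other classes small positive attractions. By bounded convergence the three vectors remain independent. Hence $\nabla\kappa_{ii}$, $\nabla\kappa_{ik}$, and $\nabla\kappa_{kk}$ are independent, and Lemmas \ref{LEM:Ratio} (ii) and \ref{LEM:Transfer} complete the proof.
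\end{proof}

\subsection{Characteristics in a Line}

\begin{proof}[Proof of Theorem \ref{THM:Concave} under (b)]
Choose $T_- < T_+$ in the support of $T$, and let $\omega = T_+ - T_-$. For large $L$, take the three classes $i = L$, $k = -L$, and $t = 0$, with
\begin{equation*}
A_i = e^{-LT_+}, \qquad A_k = e^{LT_-}, \qquad A_t = 1 .
\end{equation*}
The conditional choice probabilities $X_l = A_lQ_l$ of these classes are proportional to $e^{L(T - T_+)}$, $e^{-L(T - T_-)}$, and $1$. In particular $X_iX_k \leq e^{-L\omega}$. On the event $\abs{T - T_+} \leq \omega/4$, which has positive probability, setting $x = e^{L(T - T_+)}$ gives
\begin{equation*}
X_tX_i \geq \frac{x}{(2 + x)^2} \geq \frac{e^{-L\omega/4}}{9} .
\end{equation*}
The same bound holds for $X_tX_k$ when $\abs{T - T_-} \leq \omega/4$. For large $L$, therefore,
\begin{equation*}
2\,\Expect[X_t]\,\Expect[X_tX_iX_k] \leq 2e^{-L\omega} < \Expect[X_tX_i]\,\Expect[X_tX_k] .
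\end{equation*}
Dividing by $A_t^2A_iA_k$ shows that
\begin{equation*}
D_kD_i\log g_t = \frac{2\,\Expect[Q_t]\,\Expect[Q_tQ_iQ_k] - \Expect[Q_tQ_i]\,\Expect[Q_tQ_k]}{g_t^2} < 0 .
\end{equation*}

Next, $Q_i$ is strictly increasing in $T$ and $Q_k$ is strictly decreasing. They thus have negative covariance under the distribution of $T$ weighted by $Q_i$. By Eqn.~(\ref{EQN:Psi}),
\begin{equation*}
D_k\log\kappa_{ii} = 2\left( \frac{\Expect[Q_kQ_i]}{\Expect[Q_i]} - \frac{\Expect[Q_kQ_i^2]}{\Expect[Q_i^2]} \right) > 0 .
\end{equation*}
Choose $\vec{z} > \vec{0}$ so close to $\vec{e}_k$ that $D_{\vec{z}}D_i\log g_t < 0$ and $D_{\vec{z}}\kappa_{ii} > 0$. Let $\vec{R}' = \eta\vec{z}$ and $\vec{R} = \vec{N} - \eta\vec{z}$ with $\eta > 0$ small. By Eqn.~(\ref{EQN:Coefficients}) and Lemma \ref{LEM:Basic},
\begin{equation*}
\gamma_i < 0,
\qquad
M_{ii} = \eta\,g_i^2\,D_{\vec{z}}\kappa_{ii} > 0,
\qquad
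\beta_i = -g_{it} + O(\eta) > 0 .
\end{equation*}
Apply Lemma \ref{LEM:Cycle} with $\set{I} = \{i\}$, $x_i = 1$, and $q(s) = M_{ii}(s^2 - s)/2$, and then apply Lemma \ref{LEM:Transfer}.
\end{proof}

\section{Conclusions}

This article has classified the Mixed Logit models under which multi-product firms with constant unit costs have equilibrium prices for all portfolios and all utilities of price satisfying Assumption \ref{ASS:Utility}. They are exactly the Nested Logit models with one level of nests. That model is usually adopted for its closed form, but it can also be derived from the requirement that the pricing game always be solvable. For any other distribution of tastes, an existence theorem must restrict the utility of price or the set of markets. For non-degenerate random coefficients on unrestricted characteristics, concavity of a common utility of price is not a sufficient restriction.

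Two questions remain open. The first is the full classification when utility is required to be concave in price. Theorem \ref{THM:Concave} excludes random coefficient models of the kind described there, but does not address random price coefficients or deeper nesting. The second concerns RUM models with no extreme value term, such as the Probit, to which Eqn.~(\ref{EQN:g}) does not apply.

\appendix

\section{Examples of Mixed Logit Models}
\label{APP:Examples}

The following test disposes of the mixing distributions in common use. It needs only two distinct characteristics.

\begin{corollary}
Let $\sigma \equiv 1$. Suppose that $Z = \xi(y) - \xi(y')$ is not almost surely constant and $\Expect[e^Z] < \infty$, for some $y,y' \in \set{Y}$. Then for every outside good some duopoly has no equilibrium.
\end{corollary}
\begin{proof}
By Theorem \ref{THM:Main} it suffices to show that the model is not a Nested Logit model. If it were, Eqn.~(\ref{EQN:Nested}) for two alternatives would make $Z + \set{E}_1 - \set{E}_2$ logistic with some scale $s \geq 1$. This variable has a finite exponential moment of every order in $(0,1)$, which forces $s = 1$. But $\set{E}_1 - \set{E}_2$ is itself logistic with scale one, and its characteristic function has no zeros. Hence $Z$ would be constant.
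\end{proof}

This covers a normal or bounded coefficient on a single binary characteristic, and any finite mixture of Logit models whose segments differ in their relative tastes. It also covers a lognormal coefficient on such a characteristic, by ordering $y$ and $y'$ so that $Z < 0$.

Many GEV models also have the form (\ref{EQN:Utility}). A tree of nests of any depth is obtained by letting $y$ index the lowest nests and taking $\xi(y)$ to be a sum of scaled logarithms of independent positive stable variables \cite{Cardell97}. A Cross-Nested Logit model with a common parameter $\lambda < 1$ and allocation weights $b_n(y)$ has $\sigma \equiv \lambda$ and
\begin{equation*}
\xi(y) = \lambda\log\sum_n b_n(y)^{1/\lambda}S_n ,
\end{equation*}
where the $S_n$ are independent with $\Expect[e^{-xS_n}] = e^{-x^\lambda}$. By Theorem \ref{THM:Main}, these models guarantee equilibrium for all utilities satisfying Assumption \ref{ASS:Utility} only when they reduce to a single level of disjoint nests.

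\end{document}
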